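\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\ths}{{\boldsymbol{\theta}^\star}}
\newcommand{\hth}{{\widehat{\boldsymbol{\theta}}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kernel}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}^{(h,n)}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

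\title{A Short Proof of the Rates of Maximum Smoothed Log-Likelihood Estimators in Mixtures of Product Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence rates stated by Du Roy de Chaumaray, Levine and Marbac for the maximum smoothed log-likelihood estimator in finite mixtures of products of univariate densities with compact support. Proportions and component densities are controlled together by one quadratic lower bound on the empirical loss. This bound follows from a matrix identity, the symmetry of the kernel and Bessel's inequality. The argument uses no profile likelihood, efficient score, entropy bound or optimization algorithm. It removes the lower bound on the bandwidth and squares the earlier rate for the densities. Like the original proof, it requires the smoothing to be free of boundary effects. This requirement, implicit in the original, cannot be dropped: if the convolution is simply truncated at the end points of an interval, the rate claimed for the proportions is shown to be false.\\
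\textbf{Keywords}: Boundary bias; Conditional independence; Finite mixture model; Rate of convergence; Smoothed likelihood
\end{abstract}

\section{Introduction}
A finite mixture describes a population made of several unobserved groups. With multivariate data, the distributions of the groups need not be parametric, provided that the coordinates are independent within each group. An observation $\bX=(X_1,\ldots,X_J)^\top$ then has density
\begin{equation}\label{eq:model}
g_\bth(\bx)=\sum_{k=1}^K\pi_k\prod_{j=1}^J\psi_{k,j}(x_j),
\end{equation}
where $\bth=(\bpi,\bpsi)$ collects the proportions $\pi_k$ and the univariate densities $\psi_{k,j}$.

Identifiability of \eqref{eq:model} was obtained by \citet{HZ} for two components, and by \citet{AMR} for any $K$ under linear independence of the component densities in three coordinates. \citet{BJR} built estimators from decompositions of multiway arrays, and \citet{GRV} estimated the proportions efficiently by discretizing the data.

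A likelihood-based estimator was proposed by \citet{LHC}, who applied the nonlinear smoothing of \citet{EL} to each component. Its statistical theory is due to \citet{DLM}, hereafter DLM. Their main result \citep[Theorem~3]{DLM} concerns bandwidths such that
\begin{equation}\label{eq:band}
hn^{r/2}\to0\quad\text{and}\quad hn^{1-2r}\to\infty\quad\text{for some }r>1/4.
\end{equation}
Together with their Theorem~2, it states that
\begin{equation}\label{eq:DLM}
\|\widehat{\bpi}-\bpi^\star\|_1=\OP(n^{-r})
\quad\text{and}\quad
\sum_{k,j}\|\widehat\psi_{k,j}-\psi^\star_{k,j}\|_1^2=\OP(n^{-r}).
\end{equation}
Their proof first derives consistency from entropy bounds. It then controls the densities along the iterations of a majorization-minimization algorithm. Finally, it extends the profile likelihood expansion of \citet{MV}, which requires a least favorable submodel and the invertibility of the efficient information.

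In this paper, we obtain \eqref{eq:DLM} by comparing the loss at the estimator with the loss at the true parameter. Three facts suffice. The parameter error is at most a constant times the error on the mixture density (Lemma~\ref{lem:inverse}). The smoothing shifts the loss by $O(h^2)$, but this shift almost cancels between nearby parameters (Lemma~\ref{lem:bias}). The sampling error is controlled by a single random series, whose mean is bounded by summing variances (Lemma~\ref{lem:noise}). As a result, the proportions and the densities both have error $\OP(h^2+n^{-r})$ for every $r<2/5$ (Theorem~\ref{thm:rates}). No result of DLM and no identifiability theorem is used.

The tools are not new. Passing from the mixture density to the parameters by an inverse bound is a standard strategy (see \citealp{NW}). \citet{YLQ} followed it for a smoothed likelihood with known proportions. Lemma~\ref{lem:inverse} is a quantitative form of the simultaneous diagonalization argument attributed to Jennrich (see \citealp{LRA,BJR}). Related inequalities were given by \citet{DGL} and \citet{Leh} for hidden Markov models, and by \citet{LY} for model \eqref{eq:model}. Lemma~\ref{lem:noise} uses the eigenfunction technique of penalized likelihood \citep{Sil,GQ} in the tensor product form of \citet{Lin}. Our contribution is to combine these tools with the cancellation in Lemma~\ref{lem:bias}, which makes a separate analysis of the proportions unnecessary.

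One point in the statement of DLM has to be corrected. They define the convolution as an integral over a compact support. The proofs of their Lemmas~1 and~2 then treat the kernel as having full mass and zero mean around every point of that support, which fails near an end point. We state the required properties of the smoothing explicitly (Assumption~\ref{ass:smooth}), and prove \eqref{eq:DLM} under them for the whole range \eqref{eq:band}. They hold for ordinary convolution on a circle, and on an interval once the convolution is tapered at the ends. Some condition of this kind is unavoidable, because \eqref{eq:DLM} is false for the literally truncated convolution (Proposition~\ref{prop:trunc}). The separate extension of DLM to densities on the real line is not considered here.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:loss} bounds the loss from below. Section~\ref{sec:rates} deduces the rates and discusses truncation, and Section~\ref{sec:concl} concludes. The proof of the rates is in Appendix~\ref{app:main}. Appendix~\ref{app:trunc} treats the truncated convolution and plays no part in that proof.

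\section{Mixture model and parameter space}\label{sec:model}
Let $\X=\X_1\times\cdots\times\X_J$ with $\X_j=[a_j,b_j]$. Norms $\|\cdot\|_p$ and inner products $\langle\cdot,\cdot\rangle$ of functions refer to Lebesgue measure. Let $W_j$ be the space of functions on $\X_j$ with a Lipschitz derivative, normed by
$$\|u\|_W=\|u\|_\infty+\|u'\|_\infty+\|u''\|_\infty.$$
We also allow $\X_j$ to be a circle. In that case $a_j$ and $b_j$ are identified and the elements of $W_j$ are periodic. As in DLM, the parameter space $\Theta_K$ consists of all $\bth=(\bpi,\bpsi)$ such that $\bpi$ is a probability vector with $\pi_1\le\cdots\le\pi_K$ and each $\psi_{k,j}$ is a density on $\X_j$ with
\begin{equation}\label{eq:class}
0<\psi_{k,j}\le C_1,\qquad\|\ln\psi_{k,j}\|_2\le C_2,\qquad\|(\ln\psi_{k,j})''\|_\infty\le C_3.
\end{equation}
The observations $\bX_1,\ldots,\bX_n$ are independent with density $g^\star=g_\ths$, where $\ths\in\Theta_K$. We write $PF=\int Fg^\star$ and $\Pn F=n^{-1}\sum_iF(\bX_i)$. The condition on $\ths$ is Assumption~1 of DLM.

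\begin{assumption}\label{ass:id}
The true proportions satisfy $0<\pi_1^\star<\cdots<\pi_K^\star$. For at least three indices $j$, the functions $\psi^\star_{1,j},\ldots,\psi^\star_{K,j}$ are linearly independent.
\end{assumption}

Errors are measured by
$$d_p(\bth)=\|\bpi-\bpi^\star\|_1+\sum_{k,j}\|\psi_{k,j}-\psi^\star_{k,j}\|_p.$$
The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $\Theta_K$, $\ths$, the family of smoothing operators and the exponent $r$. They never depend on $\bth$, $h$ or $n$.

Put $u_{k,j}=\ln\psi_{k,j}$. By \eqref{eq:class}, $u_{k,j}$ differs from its tangent line at $a_j$ by a function of bounded $W$-norm. That line then has bounded $L_2$-norm, hence bounded coefficients. Therefore, on $\Theta_K$,
\begin{equation}\label{eq:bounds}
\|u_{k,j}\|_W\le C,\qquad\|\psi_{k,j}\|_W\le C,\qquad c\le\psi_{k,j}\le C.
\end{equation}

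\section{Estimation from the smoothed log-likelihood}\label{sec:est}
\subsection{Smoothing operator}
For $0<h\le1$, the log-densities are smoothed by linear maps $S_h:W_j\to W_j$. We omit their dependence on $j$.

\begin{assumption}\label{ass:smooth}
For all $u,v\in W_j$ and $0<h\le1$,
$$\|S_hu-u\|_\infty\le Ch^2\|u\|_W,\qquad\|S_hu\|_W\le C\|u\|_W,\qquad\langle S_hu,v\rangle=\langle u,S_hv\rangle.$$
\end{assumption}

Let $\kernel$ be a symmetric density with finite variance, which covers all the kernels of DLM, and let $\kernel_h=h^{-1}\kernel(\cdot/h)$. Their calculations use the formula
$$(\kernel_h\star u)(x)=\int_{\mathbb R}\kernel(t)u(x-ht)\,dt.$$
On a circle this formula is exact, and $S_hu=\kernel_h\star u$ satisfies Assumption~\ref{ass:smooth}. The three properties follow respectively from Taylor's formula, differentiation under the integral and the symmetry of $\kernel$.

On an interval, fix $\chi\in C^2(\mathbb R)$ with values in $[0,1]$ that vanishes outside $\X_j$. It may equal one except in arbitrarily small neighborhoods of the end points. Set
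\begin{equation}\label{eq:taper}
S_hu=\chi\,[\kernel_h\star(\chi u)]+(1-\chi^2)u.
\end{equation}
Extended by zero, $\chi u$ has a Lipschitz derivative on $\mathbb R$, and $S_hu-u=\chi[\kernel_h\star(\chi u)-\chi u]$. Hence Assumption~\ref{ass:smooth} holds for the same three reasons, with no boundary condition on the densities. Replacing $\chi$ by the indicator of $\X_j$ gives the truncated convolution of Section~\ref{sec:trunc}.

\subsection{Loss function and estimators}
The smoothed mixture and the empirical loss are
$$f_\bth(\bx)=\sum_{k=1}^K\pi_k\exp\Big(\sum_{j=1}^JS_hu_{k,j}(x_j)\Big),\qquad\loss(\bth)=\Pn\ln\frac{g^\star}{f_\bth}.$$
The estimator $\hth=(\widehat{\bpi},\widehat{\bpsi})$ is any measurable minimizer of $\loss$ over $\Theta_K$. For a given probability vector $\bpi$, we denote by $\widehat{\bpsi}^{\bpi}$ any minimizer of $\loss(\bpi,\cdot)$ under \eqref{eq:class}. Uniqueness is not needed. With $F_\bth=\ln(f_\bth/f_\ths)$, we have
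\begin{equation}\label{eq:split}
\loss(\bth)-\loss(\ths)=-PF_\bth-(\Pn-P)F_\bth.
\end{equation}

\section{Controlling the loss function}\label{sec:loss}
The aim is to bound \eqref{eq:split} from below by a multiple of $d_2(\bth)^2$, up to a small error. The first lemma reduces this to a question about mixture densities. It holds on all of $\Theta_K$, so no preliminary consistency result is required.

\begin{lemma}\label{lem:inverse}
Under Assumption~\ref{ass:id}, $d_2(\bth)\lesssim\|g_\bth-g^\star\|_2$ for all $\bth\in\Theta_K$.
\end{lemma}

The second lemma handles the deterministic term of \eqref{eq:split}. Bounding the effect of the smoothing separately at $\bth$ and $\ths$ would leave an error of order $h^2$, and hence only the rate $h$. Taking the difference first, and using the symmetry of $S_h$, leaves an error of order $h^4$.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:id} and~\ref{ass:smooth}, there is $c_0>0$ such that, for all $\bth\in\Theta_K$ and $0<h\le1$,
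$$d_2(\bth)\lesssim\|F_\bth\|_2+h^2\qquad\text{and}\qquad-PF_\bth\ge c_0\|F_\bth\|_2^2-Ch^4.$$
\end{lemma}

The third lemma handles the random term. Let $\mathcal F(M)$ be the set of continuous functions $F$ on $\X$ whose weak derivatives $\partial_1^{i_1}\cdots\partial_J^{i_J}F$ are bounded by $M$ for all $i_1,\ldots,i_J\in\{0,1,2\}$.

\begin{lemma}\label{lem:noise}
Let $1/4\le r<2/5$. There is a random variable $Z_n\ge0$ with $\E Z_n\lesssim n^{-2r}$ such that, for all $M>0$, $\eta>0$ and $F\in\mathcal F(M)$,
$$|(\Pn-P)F|\le\eta\big(\|F\|_2^2+CM^2n^{-2r}\big)+Z_n/\eta.$$
\end{lemma}

The product structure of the components places every $F_\bth$ in one class $\mathcal F(M)$. The two terms of \eqref{eq:split} can therefore be combined.

\begin{theorem}\label{thm:loss}
Under Assumptions~\ref{ass:id} and~\ref{ass:smooth}, let $1/4\le r<2/5$. Simultaneously for all $\bth\in\Theta_K$ and $0<h\le1$,
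$$\loss(\bth)-\loss(\ths)\ge c\,d_2(\bth)^2-C\big(h^4+n^{-2r}+Z_n\big).$$
\end{theorem}

\section{Controlling the convergence of the estimates}\label{sec:rates}
\subsection{Rates for the proportions and the component densities}
The rates follow by evaluating Theorem~\ref{thm:loss} at the estimators.

\begin{theorem}\label{thm:rates}
Under Assumptions~\ref{ass:id} and~\ref{ass:smooth}, the following statements hold.
\begin{enumerate}
\item For $1/4\le r<2/5$ and $0<h\le1$, we have $\E\,d_2(\hth)^2\lesssim h^4+n^{-2r}$.
\item If $h$ and $r$ satisfy \eqref{eq:band}, then
$$\|\widehat{\bpi}-\bpi^\star\|_1=\OP(n^{-r})\quad\text{and}\quad\sum_{k,j}\|\widehat\psi_{k,j}-\psi^\star_{k,j}\|_1^2=\OP(n^{-2r}).$$
\item For $1/4\le r<2/5$, uniformly over probability vectors $\bpi$,
$$\sum_{k,j}\|\widehat\psi^{\bpi}_{k,j}-\psi^\star_{k,j}\|_1^2=\OP\big(n^{-2r}+h^4+\|\bpi-\bpi^\star\|_1\big).$$
\item If $h\to0$, then $d_\infty(\hth)=\oP(1)$.
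\end{enumerate}
\end{theorem}

Statement~2 contains \eqref{eq:DLM}. Statement~3 implies the bound $\OP((nh)^{-1/2}+h^2+\|\bpi-\bpi^\star\|_1)$ of Theorem~2 of DLM, and statement~4 gives the conclusion of their Theorem~1. The true densities are allowed to attain the bounds in \eqref{eq:class}.

\begin{remark}
For any $h=O(n^{-1/5})$, statement~1 gives $d_2(\hth)=\OP(n^{-2/5+\varepsilon})$ for every $\varepsilon>0$. The exponent $-2/5-\varepsilon$ displayed after Theorem~3 of DLM should read $-2/5+\varepsilon$, since \eqref{eq:band} forces $r<2/5$.
\end{remark}

\subsection{The case of the truncated convolution}\label{sec:trunc}
On an interval, the definition printed in DLM is
\begin{equation}\label{eq:trunc}
S_hu(x)=\int_{\X_j}\kernel_h(x-y)u(y)\,dy.
\end{equation}
Here $S_hu(a_j)\to u(a_j)/2$, so both Assumption~\ref{ass:smooth} and Lemma~1 of DLM fail. A related boundary bias was pointed out by \citet{YLQ}. The next result shows that the estimator remains consistent, but that the bias reaches the proportions.

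\begin{proposition}\label{prop:trunc}
Let $\hth$ be computed with \eqref{eq:trunc}.
\begin{enumerate}
\item Under Assumption~\ref{ass:id}, $d_2(\hth)=\OP(h^{5/6}+n^{-r})$ for $1/4\le r<2/5$.
\item Let $K=2$, $\X=[0,1]^3$, $h=n^{-1/5}$, and let $\kernel$ be the standard Gaussian density. There are a parameter $\ths$ satisfying Assumption~\ref{ass:id} and a number $\beta>0$ such that, for all large enough $C_1,C_2,C_3$,
$$\widehat\pi_1-\pi_1^\star=\beta n^{-1/5}+\oP(n^{-1/5}).$$
\end{enumerate}
\end{proposition}

The example in statement~2 satisfies Assumptions~1--3 of DLM for every $r\in(1/4,2/5)$. Thus \eqref{eq:DLM} does not hold in general for the operator \eqref{eq:trunc}.

\section{Conclusion}\label{sec:concl}
When the smoothing has no boundary effect, consistency and both rates of convergence follow from one lower bound on the loss. No lower bound on $h$ is needed, because the constraints \eqref{eq:class} already regularize the problem. Like the theorems of DLM, our results concern a minimizer over $\Theta_K$. They do not cover the unconstrained iterations of \citet{LHC}, and the rate for the proportions is not claimed to be optimal.

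\appendix
\section{Control of the loss function and of the estimators}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Let $\delta=\|g_\bth-g^\star\|_2$. Since $d_2$ is bounded on $\Theta_K$, we may assume that $\delta$ is below a small fixed constant. For functions, $O(\delta)$ refers to the $L_2$-norm.

Number the coordinates so that linear independence holds for $j=1,2,3$. For these $j$, fix bounded functions $\varphi_{k,j}$ with $\langle\varphi_{k,j},\psi^\star_{l,j}\rangle=1_{\{k=l\}}$, and let $A_j$ be the $K\times K$ matrix with entries $(A_j)_{kl}=\langle\varphi_{k,j},\psi_{l,j}\rangle$. Put $\Pi=\diag(\bpi)$ and, for every $j$, $D_j=\diag(\psi_{1,j},\ldots,\psi_{K,j})$. All these matrices have bounded entries.

Given $j\ge2$, choose $i\in\{2,3\}\setminus\{j\}$. Multiply $g_\bth-g^\star$ by $\varphi_{k,1}(x_1)\varphi_{l,i}(x_i)$. Integrating over all variables except $x_j$, and then over $x_j$ as well, gives
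$$A_1D_j\Pi A_i^\top=D_j^\star\Pi^\star+O(\delta),\qquad A_1\Pi A_i^\top=\Pi^\star+O(\delta).$$
Since $\det\Pi^\star>0$, the second relation shows that $|\det A_1|\ge c$ and that $\Pi A_i^\top$ has a bounded inverse. Subtract $D_j^\star$ times the second relation from the first, and multiply on the right by this inverse. We obtain $A_1D_j-D_j^\star A_1=O(\delta)$, that is,
$$|(A_1)_{kl}|\,\|\psi_{l,j}-\psi^\star_{k,j}\|_2\lesssim\delta\qquad\text{for all $k,l$ and all $j\ge2$.}$$
One term in the expansion of $\det A_1$ has modulus at least $c/K!$. As the entries are bounded, there is a permutation $\sigma$ for which all $|(A_1)_{k\sigma(k)}|$ are bounded away from zero. Hence $\psi_{\sigma(k),j}=\psi^\star_{k,j}+O(\delta)$ for all $j\ge2$.

In particular, $(A_2)_{k\sigma(l)}=1_{\{k=l\}}+O(\delta)$. Multiplying $g_\bth-g^\star$ by $\varphi_{k,2}(x_2)$ and integrating over all variables except $x_1$ therefore gives
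$$\pi_{\sigma(k)}\psi_{\sigma(k),1}=\pi_k^\star\psi^\star_{k,1}+O(\delta).$$
Integration yields $\pi_{\sigma(k)}=\pi_k^\star+O(\delta)$, and then $\psi_{\sigma(k),1}=\psi^\star_{k,1}+O(\delta)$. For small $\delta$, $\pi_{\sigma(k)}$ is strictly increasing in $k$, because $\pi_k^\star$ is. Since $\bpi$ is ordered, $\sigma$ is the identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Write $F=F_\bth$ and $\Delta u=S_hu-u$. By \eqref{eq:bounds} and Assumption~\ref{ass:smooth}, $\Delta u_{k,j}$ and $\Delta\psi^\star_{k,j}$ are uniformly $O(h^2)$. Since $\exp(S_hu_{k,j})=\psi_{k,j}\exp(\Delta u_{k,j})$, we have $c\le f_\bth\le C$ and
\begin{equation}\label{eq:mass}
\|f_\bth-g_\bth\|_\infty\lesssim h^2,\qquad\int f_\bth=1+\sum_{k,j}\langle\pi_k\psi_{k,j},\Delta u_{k,j}\rangle+O(h^4).
\end{equation}
Thus $F$ is bounded and $|f_\bth-f_\ths|\lesssim|F|$. Lemma~\ref{lem:inverse} now gives $d_2(\bth)\lesssim\|F\|_2+h^2$, which is the first claim.

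By the symmetry of $\Delta$,
$$\langle\pi_k\psi_{k,j},\Delta u_{k,j}\rangle-\langle\pi^\star_k\psi^\star_{k,j},\Delta u^\star_{k,j}\rangle
=\langle\pi_k\psi_{k,j}-\pi^\star_k\psi^\star_{k,j},\Delta u_{k,j}\rangle+\pi_k^\star\langle\Delta\psi^\star_{k,j},u_{k,j}-u^\star_{k,j}\rangle.$$
Both terms on the right are $O(h^2d_2(\bth))$, because $|u_{k,j}-u^\star_{k,j}|\lesssim|\psi_{k,j}-\psi^\star_{k,j}|$. By \eqref{eq:mass} and the first claim, $|\int(f_\bth-f_\ths)|\lesssim h^2\|F\|_2+h^4$. As $g^\star/f_\ths=1+O(h^2)$, it follows that
$$P(e^F-1)=\int\frac{g^\star}{f_\ths}(f_\bth-f_\ths)\le C\big(h^2\|F\|_2+h^4\big).$$
Finally, $F\le e^F-1-cF^2$ since $F$ is bounded, and $g^\star$ is bounded away from zero. Hence $-PF\ge c\|F\|_2^2-Ch^2\|F\|_2-Ch^4$. Completing the square gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $(Q_\nu)_{\nu\in\mathbb N_0^J}$ be the orthonormal basis of $L_2(\X)$ formed by products of Legendre polynomials, a circle being cut at $a_j$. Put
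$$L_jF=F-\partial_j\big[(x_j-a_j)(b_j-x_j)\partial_jF\big],\qquad L=L_1\cdots L_J,\qquad\lambda_\nu=\prod_j(1+\nu_j+\nu_j^2).$$
Legendre's equation gives $LQ_\nu=\lambda_\nu Q_\nu$. The classical Legendre polynomials are bounded by one on $[-1,1]$, so $\|Q_\nu\|_\infty^2\lesssim\prod_j(2\nu_j+1)\le\lambda_\nu$.

Let $F\in\mathcal F(M)$ and $c_\nu=\langle F,Q_\nu\rangle$. Integration by parts gives $\langle LF,Q_\nu\rangle=\lambda_\nu c_\nu$. There is no boundary term, because $(x_j-a_j)(b_j-x_j)$ vanishes at both ends. By Bessel's inequality,
$$\sum_\nu\lambda_\nu^2c_\nu^2\le\|LF\|_2^2\le CM^2.$$
Since $\sum_\nu\lambda_\nu^{-1}<\infty$, the Cauchy--Schwarz inequality shows that $\sum_\nu c_\nu Q_\nu$ converges uniformly to $F$. With $z_\nu=(\Pn-P)Q_\nu$, we get
$$|(\Pn-P)F|\le\sum_\nu|c_\nu z_\nu|\le\eta\sum_\nu(1+n^{-2r}\lambda_\nu^2)c_\nu^2+\frac{Z_n}{\eta},
\qquad Z_n=\sum_\nu\frac{z_\nu^2}{1+n^{-2r}\lambda_\nu^2}.$$
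This is the stated inequality. To bound $\E Z_n$, note that $\E z_\nu^2\le\|g^\star\|_\infty/n$. Set $s=1/r-2\in(1/2,2]$. Since $1+t^2\ge t^s$ for $t\ge0$,
$$\E Z_n\lesssim n^{rs-1}\sum_\nu\lambda_\nu^{-s}=n^{-2r}\Big(\sum_{i\ge0}(1+i+i^2)^{-s}\Big)^J\lesssim n^{-2r}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The function $\ln f_\bth$ is obtained by substituting $y_{k,j}=S_hu_{k,j}(x_j)$ in $\ln\sum_k\pi_k\exp(\sum_jy_{k,j})$. Each derivative of this outer function is bounded on bounded sets, uniformly in $\bpi$. Each inner function has bounded $W$-norm. It depends on one coordinate only, so it is differentiated at most twice in the derivatives that define $\mathcal F(M)$. Hence $F_\bth\in\mathcal F(M)$ for some $M$ independent of $\bth$ and $h$.

Insert Lemma~\ref{lem:bias} and Lemma~\ref{lem:noise}, with $\eta=c_0/2$, in \eqref{eq:split}. This gives
$$\loss(\bth)-\loss(\ths)\ge\frac{c_0}{2}\|F_\bth\|_2^2-C\big(h^4+n^{-2r}+Z_n\big).$$
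The result follows from $d_2(\bth)^2\lesssim\|F_\bth\|_2^2+h^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
1. Use $\loss(\hth)\le\loss(\ths)$ in Theorem~\ref{thm:loss} and take expectations.

2. Dividing the two conditions in \eqref{eq:band} gives $n^{1-5r/2}\to\infty$, so $r<2/5$. The first condition gives $h^4=o(n^{-2r})$. Now use statement~1, Markov's inequality and $d_1\lesssim d_2$.

3. If $\bpi$ is not ordered, then $\|\bpi-\bpi^\star\|_1\ge c$ and the bound is trivial. Otherwise $(\bpi,\widehat{\bpsi}^{\bpi})\in\Theta_K$. Since $\ln f_\bth$ is uniformly Lipschitz in $\bpi$,
$$\loss(\bpi,\widehat{\bpsi}^{\bpi})\le\loss(\bpi,\bpsi^\star)\le\loss(\ths)+C\|\bpi-\bpi^\star\|_1,$$
and Theorem~\ref{thm:loss} applies again.

4. On any subinterval of length $l$, the function $v=\psi_{k,j}-\psi^\star_{k,j}$ is within $O(l^2)$ of an affine function. Hence $\|v\|_\infty\lesssim l^{-1/2}\|v\|_2+l^2$. Taking $l=c\|v\|_2^{2/5}$ gives
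\begin{equation}\label{eq:interp}
d_\infty(\bth)\lesssim d_2(\bth)^{4/5}\quad\text{on }\Theta_K,
\end{equation}
and statement~1 concludes the proof.
\end{proof}

\section{The truncated convolution}\label{app:trunc}
In this appendix, $S_h$ is given by \eqref{eq:trunc}. A minimizer $\hth$ exists, because $\Theta_K$ is compact for the uniform norm and the loss is continuous. For $x\in\X_j$, put
$$m_j(x)=\int_{\X_j}\kernel_h(x-y)\,dy,\qquad\rho_j(x)=h^2+\int_{\mathbb R\setminus\X_j}|x-y|\kernel_h(x-y)\,dy.$$
Taylor's formula and the symmetry of $\kernel$ give
\begin{equation}\label{eq:local}
|S_hu-m_ju|\lesssim\rho_j\|u\|_W.
\end{equation}
The set of $x\in\X_j$ with $x-ht\notin\X_j$ has length at most $h|t|$. By Fubini's theorem, $\int(1-m_j)\lesssim h$ and $\int\rho_j\lesssim h^2$. Thus the nonnegative functions $R(\bx)=\sum_j(1-m_j(x_j))$ and $\rho(\bx)=\sum_j\rho_j(x_j)$ satisfy
\begin{equation}\label{eq:layer}
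\Pn R=\OP(h),\qquad\Pn\rho=\OP(h^2).
\end{equation}
We write $m(\bx)=(m_1(x_1),\ldots,m_J(x_J))$ and $\bone=(1,\ldots,1)$.

\begin{proof}[Proof of Proposition~\ref{prop:trunc}, statement~1]
Consider $\ln\sum_k\pi_k\exp(\sum_j\mu_ju_{k,j}(x_j))$ for $\bmu\in[0,1]^J$. It equals $\ln g_\bth(\bx)$ at $\bmu=\bone$, and $\ln f_\bth(\bx)+O(\rho(\bx))$ at $\bmu=m(\bx)$ by \eqref{eq:local}. Its gradient in $\bmu$ changes by $O(d_\infty(\bth))$ when $\bth$ is replaced by $\ths$. Hence
$$|F_\bth-\ln(g_\bth/g^\star)|\lesssim d_\infty(\bth)R+\rho.$$
The identity operator satisfies Assumption~\ref{ass:smooth}, so Theorem~\ref{thm:loss} bounds $-\Pn\ln(g_\bth/g^\star)$ from below. With $\Pn F_\hth\ge0$ and \eqref{eq:interp}, this gives
$$d_2(\hth)^2\lesssim d_2(\hth)^{4/5}\,\Pn R+\Pn\rho+h^4+n^{-2r}+Z_n.$$
Young's inequality and \eqref{eq:layer} yield $d_2(\hth)^2=\OP(h^{5/3}+n^{-2r})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}, statement~2]
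For $q,\varepsilon\in(0,1/2)$, to be fixed at the end, let
$$\bpi^\star=(\varepsilon,1-\varepsilon),\qquad\psi^\star_{k,j}=p_k,\qquad p_1(x)=1-(1-q)\cos(2\pi x),\qquad p_2=1.$$
Assumption~\ref{ass:id} holds. Take any $C_1,C_2,C_3$ for which $p_1$ and $p_2$ satisfy \eqref{eq:class} strictly, and write $W$ for the common space $W_j$. By statement~1 and \eqref{eq:interp},
\begin{equation}\label{eq:prelim}
d_2(\hth)^2=\oP(h),\qquad d_\infty(\hth)=\oP(1).
\end{equation}
We expand the score equation in a least favorable direction, as is usual in semi-parametric theory \citep{MV}.

\medskip\noindent\emph{Step 1: the score equation.}
For $v=(v_{k,j})\in W^6$, define a path $\bth_t$ through $\bth$ by multiplying the $k$th term of \eqref{eq:model} by $\exp(t\sum_jv_{k,j}(x_j))$ and renormalizing. Thus $\psi_{k,j}$ becomes proportional to $\psi_{k,j}e^{tv_{k,j}}$, and $\pi_k$ becomes proportional to $\pi_k\prod_j\langle\psi_{k,j},e^{tv_{k,j}}\rangle$. With $\bar v_{k,j}=\langle\psi_{k,j},v_{k,j}\rangle$, put
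$$s_{\bth,v}(\bx,\bmu)=\frac{\sum_k\pi_k\big[\prod_j\psi_{k,j}(x_j)^{\mu_j}\big]\sum_j\big[\mu_jv_{k,j}(x_j)+(1-\mu_j)\bar v_{k,j}\big]}{\sum_k\pi_k\prod_j\psi_{k,j}(x_j)^{\mu_j}}-\sum_{k,j}\pi_k\bar v_{k,j}.$$
Set $s^0_{\bth,v}(\bx)=s_{\bth,v}(\bx,\bone)$ and $\tilde s_{\bth,v}(\bx)=s_{\bth,v}(\bx,m(\bx))-s^0_{\bth,v}(\bx)$. The estimates that follow are uniform for $v$ in a bounded subset of $W^6$. By \eqref{eq:local},
$$\partial_t\ln f_{\bth_t}\big|_{t=0}=s^0_{\bth,v}+\tilde s_{\bth,v}+O(\rho),\qquad\text{and}\qquad\int s^0_{\bth,v}\,g_\bth=0.$$
The expression $s_{\bth,v}$ is linear in $v$, and smooth in $\bpi$, $\bmu$ and the numbers $u_{k,j}(x_j)$, $v_{k,j}(x_j)$, $\bar v_{k,j}$. Therefore $s^0_{\bth,v}\in\mathcal F(M)$ for a fixed $M$, and
$$\|s^0_{\bth,v}-s^0_{\ths,v}\|_2\lesssim d_2(\bth),\qquad|\tilde s_{\bth,v}-\tilde s_{\ths,v}|\lesssim d_\infty(\bth)R,$$
$$\|s^0_{\ths,v}\|_2\lesssim\max_{k,j}\|v_{k,j}\|_2,\qquad|\tilde s_{\ths,v}|\lesssim\max_{k,j}\|v_{k,j}\|_\infty\,R.$$
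Lemma~\ref{lem:noise} with $r=1/4$ and $\eta=n^{-1/4}$ gives $(\Pn-P)s^0_{\bth,v}=\OP(n^{-1/4})=\oP(h)$, uniformly in $\bth$ and $v$. Let $U(v)$ be the derivative at $t=0$ of $\Pn\ln f_{\bth_t}$ along the path through $\hth$. It is linear in $v$. Using $\|g_\bth-g^\star\|_2\lesssim d_2(\bth)$, \eqref{eq:layer} and \eqref{eq:prelim}, we obtain
\begin{equation}\label{eq:U}
U(v)=-\int s^0_{\ths,v}\,(g_\hth-g^\star)+\Pn\tilde s_{\ths,v}+\oP(h).
\end{equation}
In particular $U(u^\star-\widehat u)=\oP(h)$, where $\widehat u=(\ln\widehat\psi_{k,j})$.

Now fix $v$, and choose $\kappa>0$ such that $\|(u^\star_{k,j}\pm\kappa v_{k,j})''\|_\infty\le C_3$ for all $k,j$. By convexity, the paths from $\hth$ in the directions $u^\star\pm\kappa v-\widehat u$ respect the third constraint of \eqref{eq:class} for $0\le t\le1$. With probability tending to one, all the other inequality constraints are strict at $\hth$. Optimality then gives $U(u^\star-\widehat u)\pm\kappa U(v)\le0$, so $U(v)=\oP(h)$. By \eqref{eq:U} and Chebyshev's inequality,
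\begin{equation}\label{eq:score}
\int s^0_{\ths,v}\,(g_\hth-g^\star)=P\tilde s_{\ths,v}+\oP(h).
\end{equation}

\medskip\noindent\emph{Step 2: a direction that isolates $\pi_1$.}
Take $v_{k,j}=w_k/\pi_k^\star$ with $w=(w_1,w_2)\in W^2$. Up to an additive constant, $s_{\ths,v}$ equals
$$\phi(\bx,\bmu)=\frac{\sum_k\big[\prod_jp_k(x_j)^{\mu_j}\big]\sum_j\big[\mu_jw_k(x_j)+(1-\mu_j)\langle p_k,w_k\rangle\big]}{\varepsilon\prod_jp_1(x_j)^{\mu_j}+1-\varepsilon},$$
which is also defined at $\varepsilon=0$. Define a linear operator $I_\varepsilon$ on $W^2$ by
$$(I_\varepsilon w)_k(x_1)=\iint\phi(\bx,\bone)\,p_k(x_2)p_k(x_3)\,dx_2\,dx_3.$$
As $\varepsilon\to0$, the denominator of $\phi(\cdot,\bone)$ tends to one in $C^2(\X)$, so $I_\varepsilon\to I_0$ in operator norm. With $G_{kl}=\langle p_k,p_l\rangle$,
$$(I_0w)_k=\sum_lG_{kl}^2\,p_lw_l+2\sum_lG_{kl}\langle p_kp_l,w_l\rangle\,p_l.$$
Here $G_{11}=1+\tau$ with $\tau=(1-q)^2/2$, and the other entries equal one. Hence the first sum defines an invertible operator, while the second has finite rank.

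The operator $I_0$ is injective. Indeed, at $\varepsilon=0$ we have $\int\phi(\cdot,\bone)^2=3\sum_k\langle p_kw_k,(I_0w)_k\rangle$, so $I_0w=0$ forces $\phi(\cdot,\bone)=0$. Integrate this identity against $\varphi_k(x_2)\varphi_k(x_3)$, where $\langle\varphi_k,p_l\rangle=1_{\{k=l\}}$. We get $w_k=-2\langle\varphi_k,p_kw_k\rangle$. Thus $w_k$ is a constant equal to $-2w_k$, and $w=0$.

By the Fredholm alternative, $I_0$ is invertible, and so is $I_\varepsilon$ for small $\varepsilon$. We choose $w=I_\varepsilon^{-1}(1,0)$, which is continuous in $\varepsilon$ at zero. Expand $\prod_j[p_k+(\psi_{k,j}-p_k)]$ and integrate it against the symmetric function $\phi(\cdot,\bone)$. The term of order zero gives $1_{\{k=1\}}$. The linear terms vanish, because $(I_\varepsilon w)_k$ is constant and $\int(\psi_{k,j}-p_k)=0$. Hence $\int\phi(\cdot,\bone)g_\bth=\pi_1+O(d_2(\bth)^2)$, and \eqref{eq:score} becomes
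\begin{equation}\label{eq:pi}
\widehat\pi_1-\pi_1^\star=\int\big[\phi(\bx,m(\bx))-\phi(\bx,\bone)\big]g^\star(\bx)\,d\bx+\oP(h).
\end{equation}

\medskip\noindent\emph{Step 3: the boundary term.}
The bracket in \eqref{eq:pi} is the sum of the three differences obtained by changing a single coordinate of $\bone$, up to $O(\sum_{i\ne j}(1-m_i(x_i))(1-m_j(x_j)))$. This remainder has integral $O(h^2)$. Let $\Phi$ be the standard Gaussian distribution function. For $0\le ht\le1/2$, we have $m_j(ht)=m_j(1-ht)\to\Phi(t)$ and $1-m_j(ht)\le2(1-\Phi(t))$. By dominated convergence, the integral in \eqref{eq:pi} equals $h\beta_\varepsilon+o(h)$, where
$$\beta_\varepsilon=3\sum_{z\in\{0,1\}}\int_0^\infty B_{\varepsilon,z}(\Phi(t))\,dt,$$
$$B_{\varepsilon,z}(\mu)=\int_{[0,1]^2}\big[\phi((z,\by),(\mu,1,1))-\phi((z,\by),\bone)\big]g^\star(z,\by)\,d\by.$$
For fixed $q$, we have $|B_{\varepsilon,z}(\mu)|\lesssim1-\mu$ uniformly in small $\varepsilon$. Hence $\beta_\varepsilon\to\beta_0$ as $\varepsilon\to0$.

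It remains to compute $\beta_0$. Put $\xi=p_1-1$, $\alpha=3\tau^{-2}+4\tau^{-3}$ and $\gamma=\tau^{-2}+2\tau^{-3}$. At $\varepsilon=0$ the direction is
$$w_1=\alpha/3-\gamma\xi/p_1,\qquad w_2=-\alpha/3-(\alpha-\gamma)\xi.$$
Indeed, with $\xi_j=\xi(x_j)$, this choice gives
$$\phi(\bx,\bone)=\tau^{-2}(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)-2\tau^{-3}\xi_1\xi_2\xi_3,$$
and $I_0w=(1,0)$ follows from $\langle p_1,\xi\rangle=\tau$ and $\langle p_2,\xi\rangle=0$. Since $p_1(0)=p_1(1)=q$, integration in $\by$ gives, for both values of $z$,
$$B_{0,z}(\mu)=\alpha\big[q^\mu-1+\mu(1-q)\big]+\gamma\mu(1-q)\big(q^{\mu-1}-1\big).$$
As $q\to0$, we have $\alpha\to44$ and $\gamma\to20$. The first term is at least $-\alpha(1-\mu)$. The second is nonnegative and tends to infinity for each $\mu\in(0,1)$. By Fatou's lemma, $\beta_0\to\infty$ as $q\to0$. Fix $q$ such that $\beta_0>0$, and then $\varepsilon>0$ so small that $I_\varepsilon$ is invertible and $\beta_\varepsilon>0$. The claim follows from \eqref{eq:pi} with $\beta=\beta_\varepsilon$.
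\end{proof}

\end{document}
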